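# Short Proofs for Distributed Parameter Estimation Under Event-triggered Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the four theorems of He, Liu, Wu and Johansson on an event-triggered distributed estimator with two step sizes. First, strong consistency and asymptotic unbiasedness are obtained together by splitting the error into two linear responses. This argument uses no boundedness lemma, consensus analysis or centralized estimator, and it needs only finite noise variance. Then, the centralized approximation and the divergence of the triggering intervals are derived path by path from one scalar inequality, without first proving that the estimates are bounded. No hypothesis is added, and the triggering intervals are shown to grow at least polynomially.

## 1. Introduction

Multi-agent systems often have to learn a common quantity without a data center. In distributed parameter estimation, each agent takes noisy and partial measurements of an unknown vector. It makes up for what it cannot observe by exchanging estimates with its neighbors.

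For time-driven communication, Kar and Moura [2] analyze an estimator whose consensus step decays more slowly than its innovation step, and Kar, Moura and Poor [3] treat an adaptive version. Both works allow random links. They handle the two time scales in stages: the estimates are shown first to be pathwise bounded, then to reach consensus, and only then to be consistent.

He, Liu, Wu and Johansson [1] equip this estimator with a decaying triggering threshold. They state four theorems, on asymptotic unbiasedness, strong consistency, centralized approximation and triggering intervals. The last three follow the staged route. They rest on the consistency of a centralized estimator, quoted from [2], and on three lemmas whose proofs are omitted [1, Lemmas 3.4, 3.6 and 3.7]. The closest later work known to us is by He, Xing, Wu and Johansson [4]. It allows digraphs and random measurement matrices, but concerns a different estimator with a single step size. It proves almost sure convergence under a summability condition on the thresholds, and bases its analysis of communication on that convergence.

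In this paper, we prove all four theorems of [1] by two independent arguments. First, we separate the response to the noise from the response to the triggering error. A supermartingale controls the former and a deterministic bound controls the latter, which gives consistency and unbiasedness directly. Second, we observe that the other two theorems do not need the estimation error to be bounded. They only need a bound on the error *multiplied by the innovation step*, and the triangle inequality is enough to obtain it.

The tools are classical. Lemma 3.1 is the contraction estimate of [1, Lemma 3.2], which goes back to [2]. Lemma 3.2 is a form of Chung's lemma [5], with variants in [1]–[3]. Both are proved here. Splitting off the noise response is a familiar device in stochastic approximation (see, e.g., [6]), and the supermartingale is of the kind used in [7]. The comparison of the network average with a centralized estimator comes from [2]. The comparison of pathwise increments with the threshold comes from [1]. Our contribution is the shorter route through these tools.

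Section 2 describes the model, and Section 3 contains the estimator and all proofs. Section 4 evaluates the results for specific parameters, and Section 5 concludes.

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $\mathbf 1_N$ for the all-ones vector. Symmetric matrices are compared in the semidefinite order. The symbol $O(t^{-q})$ denotes a term whose norm is at most $Ct^{-q}$ for all large $t$. The constant $C$ may depend on the sample path unless stated otherwise.

## 2. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The agents $\mathcal V=\{1,\dots,N\}$ form a simple undirected graph with adjacency matrix $\mathcal A$, Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$. Put $L=\mathcal L\otimes I_n$, which is positive semidefinite. If the graph is connected, then
$$\ker L=\{\mathbf 1_N\otimes p:\ p\in\mathbb R^n\},$$
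and the smallest eigenvalue of $L$ on $(\ker L)^\perp$ is $\lambda_2(\mathcal L)>0$.

### B. Problem Setup

At times $t=0,1,\dots$, agent $i$ measures an unknown $\theta\in\mathbb R^n$ through
$$y_i(t)=H_i\theta+v_i(t),$$
where $H_i$ is a known matrix. Each sequence $\{v_i(t)\}$ is identically distributed, with zero mean and finite variance. The stacked vectors $V(t)=[v_1^T(t),\dots,v_N^T(t)]^T$ are independent over time, but their blocks may be correlated. Agent $i$ keeps an estimate $x_i(t)$, whose initial value is any deterministic or integrable random vector.

We address three questions.

1. Does $x_i(t)$ converge to $\theta$?
2. How closely does it follow a centralized estimator?
3. How far apart are the transmissions of an agent?

## 3. Main Results

### A. Event-triggered communication scheme

Fix $\rho_i>0$ and let $\rho_0=\min_{i\in\mathcal V}\rho_i$. Agent $i$ transmits its estimate at the instants $t_0^i=0$ and
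$$t_{k+1}^i=\min\left\{t>t_k^i:\ \|x_i(t)-x_i(t_k^i)\|>(t+1)^{-\rho_i}\right\}.\tag{1}$$
If this set is empty, all later instants and intervals are taken to be infinite. The neighbors of agent $i$ hold the value $\hat x_i(t)=x_i(t_k^i)$ for $t_k^i\le t<t_{k+1}^i$. The estimator [1, Eq. (7)] is
$$x_i(t+1)=x_i(t)+\beta(t)\sum_{j\in\mathcal N_i}\big(\hat x_j(t)-x_i(t)\big)+\alpha(t)H_i^T\big(y_i(t)-H_ix_i(t)\big).\tag{2}$$

### B. Performance Analysis

The following assumptions are those of [1]. They are in force throughout this section.

**Assumption 3.1.** The communication graph is connected.

**Assumption 3.2.** The matrix $G=\sum_{i=1}^N H_i^TH_i$ is positive definite.

**Assumption 3.3.** $\mathbb E\{\|V(t)\|^{2+\epsilon_1}\}<\infty$ for some $\epsilon_1>0$. We write $\nu=1/(2+\epsilon_1)$.

**Assumption 3.4.** $\alpha(t)=a(t+1)^{-\tau_1}$ and $\beta(t)=b(t+1)^{-\tau_2}$, with $a,b>0$, $0<\tau_2\le\tau_1\le1$ and $\tau_1>\max\{\tau_2+\nu,\,1/2\}$.

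Let $X(t)$, $\hat X(t)$ and $w(t)$ stack the vectors $x_i(t)$, $\hat x_i(t)$ and $H_i^Tv_i(t)$, respectively, and set
$$
\begin{aligned}
e(t)&=X(t)-\mathbf 1_N\otimes\theta, & r(t)&=(\mathcal A\otimes I_n)\big(\hat X(t)-X(t)\big),\\
D_H&=\operatorname{blockdiag}\{H_1^TH_1,\dots,H_N^TH_N\},\quad & \Phi(t)&=I-\beta(t)L-\alpha(t)D_H.
\end{aligned}
$$
Since $L(\mathbf 1_N\otimes\theta)=0$, the estimator (2) reads
$$e(t+1)=\Phi(t)e(t)+\alpha(t)w(t)+\beta(t)r(t).\tag{3}$$
Rule (1) ensures $\|\hat x_i(t)-x_i(t)\|\le(t+1)^{-\rho_i}$ at all times. Hence, on every sample path,
$$\|r(t)\|\le\sqrt N\,\|\mathcal A\|\,(t+1)^{-\rho_0}.\tag{4}$$

We begin with two deterministic lemmas.

**Lemma 3.1.** *There is $\mu>0$ such that $\|\Phi(t)\|\le1-\mu\alpha(t)$ for all large $t$.*

*Proof.* Let $\mu$ be the smallest eigenvalue of $\frac baL+D_H$. Both summands are positive semidefinite. A null vector of the sum therefore has the form $\mathbf 1_N\otimes p$ with $p^TGp=0$, so it is zero. Thus $\mu>0$. Since $\beta(t)\ge\frac ba\alpha(t)$ and both steps tend to zero, we have $\mu\alpha(t)I\le\beta(t)L+\alpha(t)D_H\le I$ for large $t$. ∎

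The second lemma says that the damping term of a stable recursion is at most of the order of its input. It allows the solution itself to grow.

**Lemma 3.2.** *Let $s(t)=c(t+1)^{-\tau}$ with $c>0$ and $0<\tau\le1$. Suppose that a nonnegative sequence satisfies*
$$z(t+1)\le\big(1-s(t)\big)z(t)+Ct^{-q}\tag{5}$$
*for all large $t$, where $C,q>0$.*

1. *If $\tau<1$ or $q<1+c$, then $s(t)z(t)=O(t^{-q})$.*
2. *If $q>\tau$, then $z(t)\to0$.*

*Proof.* For part 1, put $\gamma=q-\tau$. The quantity
$$t^q\left[(t+1)^{-\gamma}-\big(1-s(t)\big)t^{-\gamma}\right]=t^\tau\left[s(t)-\gamma/t+O(t^{-2})\right]$$
tends to $c$ if $\tau<1$, and to $c-\gamma>0$ if $\tau=1$. Choose $\eta>0$ and $T\ge1$ such that, for $t\ge T$, this quantity is at least $\eta$, $s(t)\le1$, and (5) holds. Let $K=\max\{C/\eta,\,T^\gamma z(T)\}$. The bound $z(t)\le Kt^{-\gamma}$ holds at $T$, and it passes from $t$ to $t+1$ because
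$$z(t+1)\le K\left[\big(1-s(t)\big)t^{-\gamma}+\eta t^{-q}\right]\le K(t+1)^{-\gamma}.$$
For part 2, note that (5) stays true when $q$ is decreased. Apply part 1 with $\tau<q<\tau+c$. ∎

The first theorem contains [1, Theorems 3.1 and 3.2].

**Theorem 3.1.** (Asymptotic Unbiasedness and Strong Consistency) *If $\rho_0>\tau_1-\tau_2$, then for every $i\in\mathcal V$,*
$$\lim_{t\to\infty}\mathbb E\{x_i(t)\}=\theta\qquad\text{and}\qquad\mathbb P\Big(\lim_{t\to\infty}x_i(t)=\theta\Big)=1.$$

*Proof.* By (3), $e(t)=\xi(t)+\zeta(t)$, where
$$
\begin{aligned}
\xi(t+1)&=\Phi(t)\xi(t)+\alpha(t)w(t),&\qquad\xi(0)&=0,\\
\zeta(t+1)&=\Phi(t)\zeta(t)+\beta(t)r(t),&\zeta(0)&=e(0).
\end{aligned}
$$
Lemma 3.1 and (4) give
$$\|\zeta(t+1)\|\le\big(1-\mu\alpha(t)\big)\|\zeta(t)\|+Ct^{-\tau_2-\rho_0},$$
with a deterministic $C$ and from a deterministic time on. Since $\tau_2+\rho_0>\tau_1$, Lemma 3.2(2) applies to $\|\zeta(t)\|$ and to its expectation. So $\zeta(t)\to0$ on every path and in mean.

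The vector $\xi(t)$ is a fixed linear function of $V(0),\dots,V(t-1)$. Let $\mathcal F_t$ be the $\sigma$-algebra they generate, and let $\sigma^2=\mathbb E\{\|w(t)\|^2\}$. As $w(t)$ has zero mean and is independent of $\mathcal F_t$, for large $t$ we have
$$
\begin{aligned}
\mathbb E\{\|\xi(t+1)\|^2\mid\mathcal F_t\}&=\|\Phi(t)\xi(t)\|^2+\sigma^2\alpha(t)^2\\
&\le\big(1-\mu\alpha(t)\big)\|\xi(t)\|^2+\sigma^2\alpha(t)^2.
\end{aligned}\tag{6}
$$
Taking expectations and using Lemma 3.2(2) gives $\mathbb E\{\|\xi(t)\|^2\}\to0$. Since $\tau_1>1/2$, the variable
$$Z(t)=\|\xi(t)\|^2+\sigma^2\sum_{l\ge t}\alpha(l)^2$$
is finite, and its mean tends to zero. By (6), it is a nonnegative supermartingale from a deterministic time on. Every nonnegative supermartingale converges almost surely (Doob's theorem), and Fatou's lemma shows that the limit here is zero.

Hence $\xi(t)$, and with it $e(t)$, tends to zero almost surely and in mean. ∎

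*Remark 3.1.* This proof uses neither Assumption 3.3 nor the inequality $\tau_1>\tau_2+\nu$. The theorem therefore holds for noise of finite variance whenever $0<\tau_2\le\tau_1$ and $1/2<\tau_1\le1$. The splitting keeps $r(t)$ out of the supermartingale. For this reason $\beta(t)\|r(t)\|$ need not be summable, and the dependence of $r(t)$ on the noise plays no role.

The remaining results do not use Theorem 3.1. Define
$$x_{avg}(t)=\frac1N\sum_{i=1}^Nx_i(t),\qquad d(t)=X(t)-\mathbf 1_N\otimes x_{avg}(t),$$
and
$$\kappa=\min\{\tau_1-\nu,\ \tau_2+\rho_0\}\in(0,1).$$

**Lemma 3.3.** *For any $\rho_0>0$, almost surely,*
$$\beta(t)d(t)=O(t^{-\kappa})\qquad\text{and}\qquad X(t+1)-X(t)=O(t^{-\kappa}).$$

*Proof.* For each $i$,
$$\sum_{t\ge1}\mathbb P\big(\|v_i(t)\|>t^\nu\big)=\sum_{t\ge1}\mathbb P\big(\|v_i(0)\|^{2+\epsilon_1}>t\big)\le\mathbb E\{\|v_i(0)\|^{2+\epsilon_1}\}<\infty.$$
By the Borel–Cantelli lemma, $w(t)=O(t^\nu)$ almost surely. Fix such a path. By (4), the input $\alpha(t)w(t)+\beta(t)r(t)$ of (3) is $O(t^{-\kappa})$, so
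$$\|e(t+1)\|\le\big(1-\mu\alpha(t)\big)\|e(t)\|+O(t^{-\kappa}).$$
Since $\kappa<1$, Lemma 3.2(1) gives $\alpha(t)e(t)=O(t^{-\kappa})$. The term $\alpha(t)D_He(t)$ in (3) can thus be absorbed into the input. As $Le(t)=Ld(t)$, we obtain
$$X(t+1)-X(t)=-\beta(t)Ld(t)+O(t^{-\kappa}).\tag{7}$$
The orthogonal projection onto $(\ker L)^\perp$ maps $X(t)$ to $d(t)$ and fixes $Ld(t)$. Applying it to (7) gives $d(t+1)=(I-\beta(t)L)d(t)+O(t^{-\kappa})$. Once $\beta(t)\|L\|\le1$, it follows that
$$\|d(t+1)\|\le\big(1-\lambda_2(\mathcal L)\beta(t)\big)\|d(t)\|+O(t^{-\kappa}).$$
Lemma 3.2(1) yields the first claim, and (7) then yields the second. ∎

**Definition 3.1.** (Centralized Linear Estimator) The centralized estimator with the same innovation step as (2) starts from an arbitrary $u(0)$ and evolves by
$$u(t+1)=u(t)+\frac{\alpha(t)}N\sum_{i=1}^NH_i^T\big(y_i(t)-H_iu(t)\big).\tag{8}$$

The next theorem is [1, Theorem 3.3].

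**Theorem 3.2.** (Centralized Approximation) *Let $\rho_0>\tau_1-\tau_2$ and*
$$0\le\tau_0<\min\{\tau_1-\tau_2-\nu,\ \rho_0+\tau_2-\tau_1\}.$$
*If $\tau_1=1$, assume also that $a>N\tau_0/\lambda_{\min}(G)$. Then for every $i\in\mathcal V$,*
$$\mathbb P\Big(\lim_{t\to\infty}(t+1)^{\tau_0}\|x_i(t)-u(t)\|=0\Big)=1.\tag{9}$$

*Proof.* The upper bounds on $\tau_0$ are strict, so some $\gamma>\tau_0$ satisfies all of them. Then $\beta(t)r(t)=O(t^{-\tau_1-\gamma})$ by (4). Also $\gamma<\min\{\tau_1-\tau_2-\nu,\rho_0\}=\kappa-\tau_2$, so Lemma 3.3 gives $d(t)=O(t^{-\gamma})$ almost surely.

Put $g(t)=x_{avg}(t)-u(t)$ and $J=\frac1N\mathbf 1_N^T\otimes I_n$. Multiply (3) by $J$, use $JL=0$, and subtract (8). The noise cancels, leaving
$$g(t+1)=\Big(I-\frac{\alpha(t)}NG\Big)g(t)-\alpha(t)JD_Hd(t)+\beta(t)Jr(t).$$
Hence, for large $t$,
$$\|g(t+1)\|\le\Big(1-\frac{\lambda_{\min}(G)}N\alpha(t)\Big)\|g(t)\|+O(t^{-\tau_1-\gamma}).$$
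Lemma 3.2(1) applies, because $\gamma<a\lambda_{\min}(G)/N$ when $\tau_1=1$. It gives $g(t)=O(t^{-\gamma})$. Therefore $\|x_i(t)-u(t)\|\le\|d(t)\|+\|g(t)\|=O(t^{-\gamma})$, which implies (9). ∎

*Remark 3.2.* The common parameter setting in [1, Theorem 3.3] includes the gain $a$, as specified in [1, Lemma 3.7]. This cannot be dropped. Take $n=1$, $H_i=1$, $\tau_1=1$, and Gaussian noises whose network average $\bar v(t)$ has unit variance. For $t\ge2$, the errors of (8) with gains $1$ and $2$ are
$$\frac1t\sum_{l<t}\bar v(l)\qquad\text{and}\qquad\frac2{t(t-1)}\sum_{l<t}l\,\bar v(l).$$
Their difference is Gaussian with variance $(t+1)/(3t(t-1))$. So (9) with $\tau_0=1/2$ cannot hold for both, although this exponent is admissible for $a=1$, $\tau_2=\nu=0.1$ and $\rho_0=2$.

The last theorem contains [1, Theorem 3.4]. It also gives a growth rate and allows unequal thresholds.

**Theorem 3.3.** (Triggering Interval) *Let $\rho_i<\kappa$. Almost surely, there is $c>0$ such that*
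$$t_{k+1}^i-t_k^i\ge c\,(t_k^i+1)^{\kappa-\rho_i}\quad\text{whenever }t_k^i<\infty.\tag{10}$$
*In particular, if all agents use the same exponent $\rho_0<\tau_1-\nu$, then*
$$\mathbb P\Big(\lim_{k\to\infty}(t_{k+1}^i-t_k^i)=\infty\Big)=1\quad\text{for every }i\in\mathcal V.$$

*Proof.* By Lemma 3.3, almost surely there is $C\ge1$ such that $\|x_i(t+1)-x_i(t)\|\le C(t+1)^{-\kappa}$ for all $t\ge0$. Write $T=t_k^i+1$ and $\ell=t_{k+1}^i-t_k^i$. If $\ell>T$, then $\ell>T^{\kappa-\rho_i}$ because $\kappa<1$. If $\ell\le T$, then (1) gives
$$(2T)^{-\rho_i}\le(T+\ell)^{-\rho_i}<\|x_i(t_{k+1}^i)-x_i(t_k^i)\|\le C\ell\,T^{-\kappa}.$$
In both cases (10) holds with $c=2^{-\rho_i}/C$.

Finally, if $\rho_i=\rho_0<\tau_1-\nu$, then $\rho_i<\kappa$ because $\tau_2>0$. The last claim follows from (10) and $t_k^i\ge k$. ∎

*Remark 3.3.* The proof of [1, Theorem 3.4] invokes a boundedness lemma that requires $\rho_0>1/2-\tau_2$, which is not among the hypotheses of that theorem. The proof above covers the whole stated range. Moreover, Theorems 3.2 and 3.3 use the noise only through the bound $V(t)=O(t^\nu)$. They therefore hold for any disturbance with this growth, whether or not it is independent or centered.

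## 4. Numerical Example

We evaluate the exponents for the setting simulated in [1, Section 4], where the noise is Gaussian, $\tau_1=0.7$, $\tau_2=0.5$ and $\rho_i=0.6$. Here $\nu$ can be taken arbitrarily small, and $\kappa=0.7-\nu$. Theorem 3.1 gives strong consistency, since $0.6>0.2$. Theorem 3.2 gives (9) for every $\tau_0\in[0,0.2)$. By Theorem 3.3, the intervals grow at least like $(t_k^i)^\eta$ for every $\eta<0.1$.

Now take $\tau_2=0.2$ and $\rho_i=0.1$ instead. Neither Theorem 3.1 nor the boundedness lemma of [1] applies. Theorem 3.3 still holds, with $\kappa=0.3$, and the intervals grow at least like $(t_k^i)^{0.2}$.

## 5. Conclusion

The four theorems of [1] were derived from one contraction estimate and one scalar recursion, together with the Borel–Cantelli lemma and supermartingale convergence. Consistency and unbiasedness came from separating the noise from the triggering error. The centralized approximation and the growth of the triggering intervals came from a pathwise bound that does not require bounded estimates.

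## References

[1] X. He, Q. Liu, J. Wu, and K. H. Johansson, "Distributed parameter estimation under event-triggered communications," arXiv:1903.00048, 2019.

[2] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs," *IEEE Journal of Selected Topics in Signal Processing*, vol. 5, no. 4, pp. 674–690, 2011.

[3] S. Kar, J. M. F. Moura, and H. V. Poor, "Distributed linear parameter estimation: Asymptotically efficient adaptive strategies," *SIAM Journal on Control and Optimization*, vol. 51, no. 3, pp. 2200–2229, 2013.

[4] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," *SIAM Journal on Control and Optimization*, 2022; arXiv:2103.06035.

[5] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, no. 3, pp. 463–483, 1954.

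[6] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Computation*, vol. 6, no. 6, pp. 1185–1201, 1994.

[7] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.
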